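\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\al{\alpha}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\bf When can a time inconsistent agent be wise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang asked for strategies of time inconsistent control problems that are both time consistent and Pareto optimal. We call a control good if it can never be revised so as to help one of the remaining selves and hurt none, and we determine when good controls exist. For deterministic Lipschitz costs with an additive money flow, they exist in every compact problem if and only if the cost solves a scalar anticipated backward equation. For regular expected running costs, with lotteries allowed, they do if and only if the selves differ only in discounting, and then a classical control problem produces them. We also find the positive $C^2$ discount functions for which, in every compact problem, any control can be replaced by a good one at no loss to any self. Hyperbolic discounting is among them. On an infinite horizon, for bounded costs and a $C^1$ nonincreasing integrable discount function $D$, every compact problem has a good control if and only if $D'(0)<0$.
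\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, Pareto optimality, sophisticated agents, nonpaternalism, anticipated backward equations, non-exponential discounting.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 49L20, 91A65, 93E20

\section{Introduction}

The standard treatment of a time inconsistent control problem goes back to Strotz \cite{Strotz}: the agent's selves play a game, and one looks for an equilibrium. For the continuous time theory see e.g. Yong \cite{Yong}, Bj\"ork-Khapko-Murgoci \cite{BKM} and Hern\'andez-Possama\"i \cite{HP}. Zhang \cite{Zhang} constructed a problem whose unique equilibrium is strictly worse than another control for every self before the terminal time. He proposed that a good strategy should be both time consistent and Pareto optimal, and left the search for such strategies open.

In this paper we determine when this search can succeed. We need not choose a solution concept in advance. Suppose that a concept selects only Pareto optimal controls, and is time consistent in the sense that a solution remains a solution of each of its continuation problems. Then its solutions are Pareto optimal at every time, for the selves that remain at that time. We call such controls \emph{good}. Conversely, selecting the good controls is itself a concept with both properties. So the question is whether good controls exist. With finitely many selves they do, under compactness: minimize the cost of the last self, then among the minimizers that of the previous self, and so on. In continuous time this procedure has no first step, and the answer depends on the preferences.

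Our main result, Theorem \ref{thm-main}, concerns deterministic costs $J(t,\cdot)$. They may be nonlinear and path dependent, but must be Lipschitz and contain an additive money flow. We prove that every compact problem has a good control if and only if the selves are \emph{nonpaternalistic}: a revision at time $\tau$ to which all selves from $\tau$ on are indifferent leaves the earlier selves indifferent too. This is also equivalent to $J$ solving a scalar backward equation whose generator may depend on the future of $J$, but not on the future of the control. An ordinary scalar backward equation gives a time consistent problem, while a multidimensional one typically does not, see Karnam-Ma-Zhang \cite{KMZ}. Zhang's two requirements thus single out the scalar equations that are anticipated in the sense of Peng-Yang \cite{PY}.

For stochastic problems with an expected running cost $f(t,s,u)$, where $t$ is the self, $s$ the date and $u$ the outcome, no money is needed and the answers are explicit. Under the regularity assumptions stated with each theorem, we prove the following.
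\begin{itemize}
\item With lotteries allowed, every compact problem has a good control if and only if $f(t,s,u)=D(t,s)f(s,s,u)+f_0(t,s)$. In that case good controls can be found by ordinary dynamic programming (Theorem \ref{thm-stoch}).
\item For a discount function $D(s-t)$, every control of every compact problem is weakly dominated by a good one if and only if an explicit kernel is nonnegative. This holds for all log-convex $D$. Hence a sophisticated hyperbolic discounter can exchange her equilibrium for a good control without hurting any self (Theorem \ref{thm-improve}).
\item On an infinite horizon, with $D$ nonincreasing and integrable, every compact problem has a good control if and only if $D'(0)<0$ (Theorem \ref{thm-infinite}).
\end{itemize}

Several ingredients come from the economics literature, mostly in discrete time. The inefficiency of equilibria was found by Phelps-Pollak \cite{PP} and Goldman \cite{Goldman}. Our notion of a good control is not new. It is the renegotiation-proofness of Luttmer-Mariotti \cite{LM}, who show in an exchange economy that initially efficient allocations have this property, and it is close to the recursive Pareto criterion of Brendon-Ellison \cite{BE}. Nonpaternalism is studied as a model of altruism by Ray \cite{Ray} and axiomatized by Galperti-Strulovici \cite{GS}. Saez-Marti-Weibull \cite{SW} translate discount functions into altruism weights, which are the discrete form of the kernel in Theorem \ref{thm-improve}. The observation that a patient exponential criterion is a positive combination of the selves' criteria appears in Feng-Ke \cite{FK} and Kang-Wang \cite{KW}, and the existence half of Theorem \ref{thm-stoch} is a continuous time version of it. The idea of letting revisions accumulate at a finite date is taken from \cite{Zhang}. To our knowledge, what is new is that these structures are \emph{necessary} for existence, together with the existence results for nonlinear costs without monotonicity in the future costs, and for discount functions with arbitrary integrable tails.

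We point out the limits of these results. As in \cite{Goldman,LM}, each self evaluates a control at the state which that control leaves to her. Comparing feedback laws at all states simultaneously is a different order, which we do not study. A good control withstands unanimous revision, but need not be an equilibrium. Finally, we do not treat terminal costs or nonlinear functions of conditional expectations, such as the variance.

Section \ref{sect-main} contains the main theorem and its proof. Sections \ref{sect-stoch}, \ref{sect-improve} and \ref{sect-infinite} prove the three results listed above, in that order.

\section{The main result}
\label{sect-main}

Fix a horizon $[0,T]$, a nonempty set $\cA$ of controls, and the cost $J(t,\al)$ which self $t$ assigns to $\al\in\cA$. Controls are identified when they are equal almost everywhere.

\begin{defn}
\label{defn-good}
We say $\hat\al$ improves $\al$ at time $\tau$ if $\hat\al=\al$ on $[0,\tau)$ and
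\[
J(t,\hat\al)\le J(t,\al)\quad\mbox{for all } t\ge\tau,\quad\mbox{with strict inequality for some } t\ge \tau.
\]
A control $\al\in\cA$ is Pareto optimal if no $\hat\al\in\cA$ improves it at time $0$, and good if no $\hat\al\in\cA$ improves it at any time.
\end{defn}

We now fix the preferences and let the problem vary. Let $A\subset\R^d$ be nonempty, convex and compact, and set $\cC:=L^1([0,T];A)$ and $\cX:=L^1([0,T];\R)\times\cC$. A \emph{stream} $x=(m,c)\in\cX$ consists of a rate of payment $m$ and of everything else, $c$. In this section a problem is a nonempty set $\cA\subset\cX$, for example the set of streams that a controlled system can produce.

Let $\cP$ be the set of absolutely continuous $P:[0,T]\to\R$ with $P_T=0$, and write
\[
\|P\|_s:=|P_s|+\int_s^T|P_r|dr.
\]
We consider costs of the form
\begin{equation}
\label{J}
J(t,x):=\int_t^T\big[m_s+g(s,c_s,c,M)\big]ds,\qquad\mbox{where}\quad M_t:=\int_t^Tm_sds.
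\end{equation}

\begin{assum}
\label{assum-g}
The function $g:[0,T]\times A\times\cC\times\cP\to\R$ is continuous in its first variable and, for a constant $L$,
\[
|g(s,a,c,M)-g(s,a',c',M')|\le L\big[|a-a'|+\|c-c'\|_{L^1}+\|M-M'\|_s\big].
\]
\end{assum}

Note that $g$ may depend on the whole path of $c$. The assumption covers $J=Y^1$ for a multidimensional backward system with continuous, uniformly Lipschitz generator, when $m$ is added to the first equation. It also covers
\[
J(t,x)=\int_t^T\big[D(t,s)m_s+f(t,X_t,s,X_s,c_s)\big]ds,\qquad \dot X_s=b(X_s,c_s),
\]
when $X_0$ is fixed, $D(s,s)=1$, and the coefficients are $C^2$ with bounded derivatives. To see this, differentiate in $t$ and integrate the term containing $\partial_tD$ by parts.

\begin{thm}
\label{thm-main}
Under Assumption \ref{assum-g}, the following are equivalent.

\smallskip\noindent
{\rm (i)} Every compact problem $\cA\subset\cX$ has a good control.

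\smallskip\noindent
{\rm (ii)} Whenever $x=x'$ on $[0,\tau)$ and $J(\cdot,x)=J(\cdot,x')$ on $[\tau,T]$, we have $J(\cdot,x)=J(\cdot,x')$ on $[0,T]$.

\smallskip\noindent
{\rm (iii)} There is a function $G$ satisfying Assumption \ref{assum-g}, with $G(s,a,c,P)$ depending on $c$ only through its restriction to $[0,s]$, such that
\begin{equation}
\label{anticipated}
J(t,x)=\int_t^T\big[m_s+G\big(s,c_s,c,J(\cdot,x)\big)\big]ds\quad\mbox{for all } t\in[0,T],\ x\in\cX.
\end{equation}

\noindent
{\rm (iv)} For all sufficiently large $K$, the functional
\[
W_K(x):=\int_0^Te^{Kt}J(t,x)dt
\]
is strictly decreased by every improvement, at every time. In particular, its minimizers in any problem are good.
\end{thm}

We first show that any cost can be written as in \eqref{anticipated}, if $G$ is allowed to depend on the future of $c$.

\begin{lem}
\label{lem-G}
There is a function $G$ satisfying Assumption \ref{assum-g}, with another constant, such that for all $x=(m,c)\in\cX$, $P\in\cP$ and $\tau\in[0,T]$,
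\begin{equation}
\label{compensate}
J(\cdot,x)=P\mbox{ on }[\tau,T]\quad\Longleftrightarrow\quad m_s=-\dot P_s-G(s,c_s,c,P)\ \mbox{ a.e. on }[\tau,T].
\end{equation}
In particular, this $G$ satisfies \eqref{anticipated}.
\end{lem}

\begin{proof}
The left side of \eqref{compensate} says that
\begin{equation}
\label{volterra-m}
m_s=-\dot P_s-g(s,c_s,c,M)\quad\mbox{a.e. on }[\tau,T].
\end{equation}
Since $\|M-M'\|_s\le(1+T)\int_s^T|m_r-m'_r|dr$, Picard iteration shows that this equation has a unique solution $m$ in $L^1([\tau,T])$. Let $M^{c,P}\in\cP$ correspond to the solution for $\tau=0$, and define
\[
G(s,a,c,P):=g(s,a,c,M^{c,P}).
\]
Uniqueness gives \eqref{compensate}. For $N:=M^{c,P}-M^{c',P'}$, integrating \eqref{volterra-m} yields
\[
|N_t|\le|P_t-P'_t|+C\|c-c'\|_{L^1}+C\int_t^T|N_s|ds,
\]
where $C$ depends only on $L$ and $T$. Applying Gronwall's inequality to $\int_t^T|N_s|ds$, and enlarging $C$, we obtain $\|N\|_t\le C[\|P-P'\|_t+\|c-c'\|_{L^1}]$. Hence $G$ satisfies Assumption \ref{assum-g}.
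\end{proof}

The main step is that any dependence of this $G$ on the future of $c$ destroys existence.

\begin{prop}
\label{prop-cycle}
Let $G$ be as in Lemma \ref{lem-G}. Suppose that $G(\sigma,a,c^0,P)\neq G(\sigma,a,c^1,P)$ for some $\sigma,a,P$ and some $c^0,c^1\in\cC$ which agree on $[0,\sigma]$. Then {\rm (ii)} fails. Moreover, there are streams $x^n\to x^\infty$ in $\cX$ and times $t_0<t_1<\cdots<T$ such that $x^n=x^\infty$ on $[0,t_n)$ and
\[
x^{n+1}\mbox{ improves }x^n\mbox{ at }t_n\mbox{ for all }n\ge0,\qquad x^0\mbox{ improves }x^\infty\mbox{ at }t_0.
\]
\end{prop}

Thus the compact problem $\{x^0,x^1,\dots,x^\infty\}$ has no good control. It is a stopping problem: the agent receives $x^n$ if she stops at $t_n$, and $x^\infty$ if she never stops. We postpone the proof of the proposition and deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Lemma \ref{lem-G} and Proposition \ref{prop-cycle}, each of (i) and (ii) implies (iii). Since $W_K$ is continuous on $\cX$, (iv) implies (i). It remains to derive (ii) and (iv) from (iii).

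Let $x=\hat x$ on $[0,\tau)$ and set $\Delta:=J(\cdot,x)-J(\cdot,\hat x)$. By (iii), for a.e. $t<\tau$,
\[
|\dot\Delta_t|\le C\|\Delta\|_t\le C(1+T)\sup_{t\le s\le\tau}|\Delta_s|+C\|\Delta\|_\tau.
\]
By Gronwall's inequality there is $K_0\ge1$, independent of $x,\hat x$ and $\tau$, such that
\begin{equation}
\label{harm}
|\Delta_t-\Delta_\tau|\le K_0(\tau-t)\|\Delta\|_\tau,\qquad 0\le t\le\tau.
\end{equation}
This gives (ii).

Now let $\hat x$ improve $x$ at $\tau$, and let $K\ge K_0$. Then $\Delta\ge0$ on $[\tau,T]$ and, by continuity, $S:=\int_\tau^T\Delta_tdt>0$. Put $Z:=\int_0^\tau e^{Kt}dt$, so that $Z<e^{K\tau}$ and $\int_0^\tau(\tau-t)e^{Kt}dt\le Z/K$. By \eqref{harm},
\[
W_K(x)-W_K(\hat x)\ge Z\Delta_\tau-\frac{K_0}{K}Z(\Delta_\tau+S)+e^{K\tau}S\ge(e^{K\tau}-Z)S>0.
\]
This proves (iv).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-cycle}]
\emph{Step 1.} Necessarily $\sigma<T$. For a small $\eta>0$, redefine both $c^0$ and $c^1$ to be $a$ on $[\sigma,\sigma+\eta]$, and replace $\sigma$ by $\sigma+\eta$. By continuity the hypothesis still holds. We may therefore assume
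\[
c^0=c^1=a\ \mbox{ on }[\sigma-\eta,\sigma]\subset[0,T),\qquad L(1+T)\eta<1.
\]
For $\theta\in[0,1]$ set
\[
c^\theta:=(1-\theta)c^0+\theta c^1,\qquad m^\theta_s:=-\dot P_s-G(s,c^\theta_s,c^\theta,P).
\]
By \eqref{compensate}, every stream $(m^\theta,c^\theta)$ has the cost $P$. On $[\sigma-\eta,\sigma]$ we have $m^\theta_s=-\dot P_s+\gamma(s,\theta)$, where $\gamma(s,\theta):=-G(s,a,c^\theta,P)$ is jointly continuous. Exchanging $c^0$ and $c^1$ if necessary, we have $\gamma(\sigma,1)>\gamma(\sigma,0)$.

The streams $(m^0,c^0)$ and $(m^0\1_{[0,\sigma)}+m^1\1_{[\sigma,T]},c^1)$ agree before $\sigma$, and both have the cost $P$ on $[\sigma,T]$. The first has the cost $P$ on all of $[0,T]$. By \eqref{compensate} the second does not, since $m^0<m^1$ just before $\sigma$. So (ii) fails.

\emph{Step 2.} We shall use the following comparison. If $0<r-t\le\eta$, then
\begin{equation}
\label{compare}
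m>m'\mbox{ on }[t,r),\quad m=m'\mbox{ on }[r,T]\quad\Longrightarrow\quad J(t,(m,c))>J(t,(m',c)).
\end{equation}
Indeed, $N:=M-M'$ vanishes on $[r,T]$, satisfies $0\le N\le N_t$ on $[t,r]$, and has $N_t>0$. Hence the difference of the two costs is at least $N_t-L(1+T)\eta N_t>0$.

\emph{Step 3.} Let $\theta_0<1$ be the largest $\theta$ with $\gamma(\sigma,\theta)=\gamma(\sigma,0)$. Then $\gamma(\sigma,\theta)>\gamma(\sigma,\theta_0)$ for all $\theta>\theta_0$. Choose $1\ge\theta_1>\theta_2>\cdots$ converging to $\theta_0$. By the continuity of $\gamma$, we can choose $\sigma-\eta\le t_0<t_1<\cdots$ converging to $\sigma$ such that
\[
m^{\theta_{n+1}}>m^{\theta_0}\quad\mbox{on }[t_n,\sigma],\qquad n\ge0.
\]
Define $\bar m:=\frac12(m^{\theta_0}+m^{\theta_{n+1}})$ on $[t_n,t_{n+1})$ and $\bar m:=m^{\theta_0}$ outside $[t_0,\sigma)$. Set
\[
x^n:=\big(\bar m\1_{[0,t_n)}+m^{\theta_n}\1_{[t_n,T]},\ c^{\theta_n}\big),\quad n\ge0,\qquad x^\infty:=(\bar m,c^{\theta_0}).
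\]
Since all $c^\theta$ agree before $\sigma$, we have $x^n=x^\infty$ on $[0,t_n)$. Since $(m^\theta_s,c^\theta_s)$ is Lipschitz in $\theta$, uniformly in $s$, we have $x^n\to x^\infty$. By \eqref{compensate},
\[
J(t,x^n)=P_t\quad\mbox{for }t\ge t_n,\qquad J(t,x^\infty)=P_t\quad\mbox{for }t\ge\sigma.
\]
On $[t_n,t_{n+1})$ we have $\bar m<m^{\theta_{n+1}}$. Comparing $x^{n+1}$ with $(m^{\theta_{n+1}},c^{\theta_{n+1}})$ by \eqref{compare}, we get $J(t,x^{n+1})<P_t$ on this interval. Thus $x^{n+1}$ improves $x^n$ at $t_n$. On $[t_0,\sigma)$ we have $\bar m>m^{\theta_0}$. Comparing $x^\infty$ with $x^0=(m^{\theta_0},c^{\theta_0})$, we get $J(t,x^\infty)>P_t$ there. Thus $x^0$ improves $x^\infty$ at $t_0$.
\end{proof}

\begin{rem}
\label{rem-Zhang}
The cost in \cite{Zhang} is $\int_t^T\kappa(s)c_sY_sds$, where $Y_s=\int_s^Tc_rdr$, $A=[-1,1]$, and $\kappa>0$ is a step function whose jumps accumulate at $T$. If we add money and take any continuous $\kappa\not\equiv0$, even a constant, then $G(s,a,c,P)=\kappa(s)a\int_s^Tc_rdr$ and Proposition \ref{prop-cycle} applies.

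The original example has no good control either. The control $0$ is improved in \cite[Proposition 2.3]{Zhang}. If $c\neq0$, then $cY>0$ on a set of positive measure, because $\int_t^Tc_sY_sds=Y_t^2/2$. Changing the sign of $c$ if necessary, we find an interval $[\tau,r)$ on which $\kappa$ is constant, $Y>r-\tau$, and $c^+\neq0$. On it the cost is $\frac\kappa2(Y_t^2-Y_r^2)+J(r,c)$. Replacing $c$ by $\min(c,0)$ on this interval lowers $Y$ and keeps it positive there, so it is an improvement at $\tau$.
\end{rem}

\section{Stochastic control problems}
\label{sect-stoch}

Let $U$ be a Polish space of outcomes, and let $f(t,s,u)$ be defined for $0\le t\le s\le T$ and $u\in U$. We write $\la f(t,s),\pi\ra:=\int_Uf(t,s,u)\pi(du)$.

\begin{assum}
\label{assum-f}
The function $f$ is bounded and continuous, it is $C^1$ in $(t,s)$ for each $u$, and $f(s,s,\cdot)$ is nonconstant for each $s$.
\end{assum}

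A \emph{problem} now consists of a filtered probability space, a nonempty set $\cA$ of control processes, and for each $\al\in\cA$ a progressively measurable process $\pi^\al$ of probability measures on $U$. We require only that $\pi^\al=\pi^{\hat\al}$ on $[0,\tau)$ whenever $\al=\hat\al$ there. The cost is
\[
J(t,\al):=\E\Big[\int_t^T\la f(t,s),\pi^\al_s\ra ds\,\Big|\,\cF_t\Big].
\]
For a controlled diffusion $X^\al$ in strong formulation, $\pi^\al_s$ is the Dirac mass at $(X^\al_s,\al_s)$. General measures allow for lotteries, that is, relaxed controls. In Definition \ref{defn-good} the inequalities now hold almost surely, and the strict one with positive probability. We call a problem \emph{compact} if every sequence in $\cA$ has a subsequence $\al^n$ for which some $\al\in\cA$ satisfies
\begin{equation}
\label{compact}
\E[J(t,\al)\1_B]\le\liminf_{n\to\infty}\E[J(t,\al^n)\1_B]\quad\mbox{for all }t\mbox{ and }B\in\cF_t.
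\end{equation}

\begin{thm}
\label{thm-stoch}
Under Assumption \ref{assum-f}, every compact problem has a good control if and only if there are functions $D$ and $f_0$ such that
\begin{equation}
\label{discount}
f(t,s,u)=D(t,s)f(s,s,u)+f_0(t,s).
\end{equation}
In that case $D$ is $C^1$ and, for $K>3\sup|\partial_sD|$, every minimizer of
\begin{equation}
\label{classical}
\E\int_0^Te^{Ks}\ell^\al_sds,\qquad\mbox{where}\quad\ell^\al_s:=\la f(s,s),\pi^\al_s\ra,
\end{equation}
is good, whether or not the problem is compact. If $\partial_sD<0$, one may also take $K=0$.
\end{thm}

\begin{proof}
By compactness of $[0,T]$, there are finitely many pairs $u_i,u_i'$ such that the functions $d_i(s):=f(s,s,u_i)-f(s,s,u'_i)$ have no common zero. Set
\begin{equation}
\label{xi}
\xi_s:=\frac{\sum_id_i(s)(\delta_{u_i}-\delta_{u'_i})}{\sum_id_i(s)^2},\qquad D(t,s):=\la f(t,s),\xi_s\ra.
\end{equation}
Then $D$ is $C^1$ and $D(s,s)=1$. Since $\xi_s$ has total mass zero, any $D$ satisfying \eqref{discount} equals this one.

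(i) Assume \eqref{discount}. Let $w(s):=e^{Ks}$, fix $\tau$, and let $\mu$ be the continuous solution of the Volterra equation
\begin{equation}
\label{mu}
\mu(s)=w'(s)-w(\tau)\partial_sD(\tau,s)-\int_\tau^s\mu(t)\partial_sD(t,s)dt,\qquad s\ge\tau.
\end{equation}
Integrating, we obtain
\begin{equation}
\label{mixture}
w(s)=w(\tau)D(\tau,s)+\int_\tau^s\mu(t)D(t,s)dt,\qquad s\ge\tau.
\end{equation}
We claim that $\mu>0$. In the first case, put $\lambda:=\sup|\partial_sD|/K<1/3$ and $\beta:=\sup|\mu/w'-1|$. Then \eqref{mu} gives $\beta\le\lambda+\lambda(1+\beta)$, so $\beta<1$. If $K=0$ and $\partial_sD<0$, then \eqref{mu} has a positive free term and a positive kernel, and the claim follows by iteration.

Let $\hat\al$ improve $\al$ at $\tau$. The function $h_s:=\E[\ell^\al_s-\ell^{\hat\al}_s]$ vanishes before $\tau$. The function
\[
\Delta_t:=\E[J(t,\al)-J(t,\hat\al)]=\int_t^TD(t,s)h_sds
\]
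is continuous, and on $[\tau,T]$ it is nonnegative and not identically zero. By \eqref{mixture},
\begin{equation}
\label{decrease}
\int_0^Tw(s)h_sds=w(\tau)\Delta_\tau+\int_\tau^T\mu(t)\Delta_tdt>0.
\end{equation}
So minimizers of \eqref{classical} are good. By \eqref{mixture} with $\tau=0$, the criterion \eqref{classical} equals $w(0)\E[J(0,\al)]+\int_0^T\mu(t)\E[J(t,\al)]dt$ up to a constant. By Fatou's lemma it has a minimizer in every compact problem.

(ii) Assume that \eqref{discount} fails. We first find a change of outcomes to which every self is indifferent, although it changes the instantaneous cost. There are $u,u'\in U$ such that
\[
y_s:=\delta_u-\delta_{u'}-[f(s,s,u)-f(s,s,u')]\xi_s
\]
satisfies $\la f(t_*,s_*),y_{s_*}\ra\neq0$ for some $t_*<s_*$. After multiplying $y$ by a continuous function of $s$, we have
\begin{equation}
\label{y}
\int_{t_*}^T\la f(t_*,s),y_s\ra ds\neq0,\qquad \la f(s,s),y_s\ra=0\ \mbox{ for all }s.
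\end{equation}
Let $v$ be the continuous solution of $v_t=\int_t^T\la\partial_tf(t,s),y_s+v_s\xi_s\ra ds$, and set
\[
z_s:=y_s+v_s\xi_s,\qquad\phi(t,s):=\la f(t,s),z_s\ra.
\]
Then $\phi(s,s)=v_s$, and differentiation in $t$ shows that
\begin{equation}
\label{neutral}
\int_t^T\phi(t,s)ds=0\quad\mbox{for all }t.
\end{equation}
By \eqref{y} and \eqref{neutral}, $v\not\equiv0$. Replacing $z$ by $-z$ if necessary, we find $b>0$ and $t_0<\sigma$ such that $b\le\phi(t,s)\le2b$ for $t_0\le t\le s\le\sigma$. The measures $z_s$ are bounded, have total mass zero, and are supported in one finite set. Let $\bar\pi$ be the uniform distribution on that set. After scaling down $z$ and $b$, we may assume that $\bar\pi+\lambda z_s$ is a probability measure whenever $|\lambda|\le2T$.

Consider the deterministic problem whose controls are the Borel functions $\al:[0,T]\to[0,1]$ vanishing outside $[t_0,\sigma]$, with
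\[
X_s:=\int_0^s\al_rdr,\qquad\pi^\al_s:=\bar\pi+\Big[X_s+\frac14(\sigma-s)\al_s\Big]z_s.
\]
It is compact, by weak$^*$ compactness. By \eqref{neutral} and Fubini's theorem,
\begin{equation}
\label{H}
\begin{gathered}
J(t,\al)-J(t,0)=\int_t^TH(t,s)\al_sds,\\
\mbox{where}\quad H(t,s):=\frac14(\sigma-s)\phi(t,s)-\int_t^s\phi(t,r)dr.
\end{gathered}
\end{equation}
For $t_0\le t<\sigma$ we have
\[
\int_t^\sigma H(t,s)ds\le\int_t^\sigma\Big[\frac b2(\sigma-s)-b(s-t)\Big]ds=-\frac b4(\sigma-t)^2<0.
\]
Hence $\1_{[t_0,\sigma]}$ improves the control $0$ at $t_0$. Now let $\al\neq0$. Since $H$ is continuous and $H(s,s)>0$ on $[t_0,\sigma)$, there is a short interval $[\tau,r]\subset[t_0,\sigma)$ such that $\int_\tau^r\al_sds>0$ and $H(t,s)>0$ for $\tau\le t\le s\le r$. By \eqref{H}, replacing $\al$ by $0$ on this interval is an improvement at $\tau$. So no control is good.
\end{proof}

\begin{rem}
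The criterion \eqref{classical} is time consistent in the classical sense, so for controlled diffusions it leads to a standard HJB equation. The selves' costs $J(t,\cdot)$ have not been modified: the minimizer is good with respect to the original preferences. The proof of \eqref{decrease} also works for unbounded costs, as long as $\E\int_0^T|\ell^\al_s|ds<\infty$ for all $\al\in\cA$.
\end{rem}

\section{Improving on the equilibrium}
\label{sect-improve}

Some selves may prefer the equilibrium to the control given by Theorem \ref{thm-stoch}. We now ask for a good control which all of them find at least as attractive. We consider the usual stationary model
\begin{equation}
\label{stationary}
J(t,\al)=\E\Big[\int_t^TD(s-t)\ell^\al_sds\,\Big|\,\cF_t\Big],\qquad|\ell^\al|\le1,\qquad D(0)=1,
\end{equation}
which is the case $U=[-1,1]$ and $f(t,s,u)=D(s-t)u$ of Section \ref{sect-stoch}. For $D\in C^2([0,T])$, let $k$ be the continuous function such that
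\begin{equation}
\label{k}
\int_0^sk(r)D(s-r)dr=D'(s)-D'(0)D(s),\qquad0\le s\le T.
\end{equation}
It exists and is unique, since differentiating \eqref{k} gives a Volterra equation of the second kind.

\begin{thm}
\label{thm-improve}
Let $D\in C^2([0,T])$ be positive. For the cost \eqref{stationary}, the following are equivalent.

\smallskip\noindent
{\rm (i)} $k\ge0$ on $[0,T]$.

\smallskip\noindent
{\rm (ii)} In every problem, every Pareto optimal control is good.

\smallskip\noindent
{\rm (iii)} In every compact problem and for every $\al^*\in\cA$, there is a good control $\hat\al$ with $J(t,\hat\al)\le J(t,\al^*)$ a.s. for all $t$.

\smallskip\noindent
These conditions hold if $\log D$ is convex, in particular for $D(s)=(1+as)^{-b}$ with $a,b>0$. If they fail, then {\rm (iii)} fails already for the backward induction equilibrium of a problem with three controls.
\end{thm}

\begin{proof}
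If $h$ is bounded and $\Delta_t=\int_t^TD(s-t)h_sds$, then \eqref{k} gives
\begin{equation}
\label{altruism}
-\dot\Delta_t=h_t+D'(0)\Delta_t+\int_t^Tk(r-t)\Delta_rdr\quad\mbox{for a.e. }t.
\end{equation}

\emph{(i) implies (ii).} Let $\hat\al$ improve $\al$ at $\tau$. Fix $t_0<\tau$ and $B\in\cF_{t_0}$, and take $h_s:=\E[(\ell^\al_s-\ell^{\hat\al}_s)\1_B]$. Then $\Delta_t=\E[(J(t,\al)-J(t,\hat\al))\1_B]$ for $t\ge t_0$, so $\Delta\ge0$ on $[\tau,T]$. Since $h=0$ before $\tau$, \eqref{altruism} yields
\[
\Delta_t=e^{D'(0)(\tau-t)}\Delta_\tau+\int_t^\tau e^{D'(0)(s-t)}\int_s^Tk(r-s)\Delta_r\,dr\,ds,\qquad t\le\tau.
\]
This is a Volterra equation on $[0,\tau]$ with nonnegative free term and kernel. Hence $\Delta_{t_0}\ge0$. As $t_0$ and $B$ are arbitrary, $\hat\al$ also improves $\al$ at time $0$.

\emph{(ii) implies (iii).} Minimize $\int_0^T\E[J(t,\al)]dt$ over the controls with $J(t,\al)\le J(t,\al^*)$ a.s. for all $t$. This constraint is preserved under \eqref{compact}, so by Fatou's lemma there is a minimizer. Since $\E[J(t,\al)]$ is continuous in $t$, the minimizer is Pareto optimal in $\cA$, hence good.

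\emph{(iii) implies (i).} Suppose $k(r_0)<0$ for some $r_0\in(0,T)$, and choose $0<\tau<T-r_0$. Every $\Delta\in C^1([\tau,T])$ with $\Delta_T=0$ comes from a unique continuous $h$ on $[\tau,T]$, namely the solution of $h_t+\int_t^TD'(s-t)h_sds=-\dot\Delta_t$. Setting $h=0$ before $\tau$ extends $\Delta$ to $[0,T]$, linearly in the data.

Take for $\Delta$ a narrow nonnegative bump at $\tau+r_0$. Then $\Delta_\tau=0$ and, by \eqref{altruism}, $\dot\Delta_{\tau-}>0$. So $\Delta_{t_0}<0$ for some $t_0<\tau$. Adding a small multiple of $T-t$ on $[\tau,T]$ and rescaling, we get
\[
\Delta>0\ \mbox{ on }[\tau,T),\qquad\Delta_{t_0}<0,\qquad|h|\le1.
\]
Let the agent stop at $t_0$, stop at $\tau$, or never stop, with running costs $\eps\1_{[t_0,T]}$, $-h$ and $0$ respectively. Self $\tau$ strictly prefers stopping, and this costs self $t_0$ the amount $-\Delta_{t_0}>0$. So, for small $\eps>0$, the equilibrium $\al^*$ is to stop at $t_0$. Never stopping improves $\al^*$ at $t_0$, and is itself improved at $\tau$ by stopping then. The only control that can be good is therefore stopping at $\tau$, which self $t_0$ finds strictly worse than $\al^*$.

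Finally, let $\log D$ be convex, so that $\rho:=-D'/D$ is nonincreasing. The right side of \eqref{k} is $[\rho(0)-\rho(s)]D(s)$. Applying $\frac{d}{ds}+\rho(s)$ to both sides gives
\[
k(s)=-\rho'(s)D(s)+\int_0^s[\rho(s-r)-\rho(s)]D(s-r)k(r)dr.
\]
The free term and the kernel are nonnegative, and so $k\ge0$.
\end{proof}

\begin{rem}
The last step is the continuous form of Kaluza's theorem \cite{Kaluza} on log-convex sequences; see also \cite{SW}. Condition (ii) is Bellman's principle for Pareto optimality. When it holds, a unique precommitted optimum is good. A later self may wish to abandon it, but cannot gain by doing so without hurting a still later self.
\end{rem}

\section{The infinite horizon}
\label{sect-infinite}

We now take $T=\infty$ in \eqref{stationary}. The weight $w$ of Section \ref{sect-stoch} must then be integrable. On the other hand, \eqref{mixture} with $\mu\ge0$ forces $w(s)\ge w(0)D(s)$. So no exponential weight can work when $D$ decays polynomially, and we construct one adapted to the tail of $D$.

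\begin{thm}
\label{thm-infinite}
Let $D\in C^1([0,\infty))$ be nonincreasing and integrable. For the cost \eqref{stationary} with $T=\infty$, every compact problem has a good control if and only if $D'(0)<0$. In that case there is an integrable $w>0$, depending only on $D$, such that in any problem every minimizer of $\E\int_0^\infty w(s)\ell^\al_sds$ is good.
\end{thm}

\begin{proof}
(i) Assume $D'(0)<0$. Choose $\eta,p>0$ such that $-D'\ge p$ on $[0,2\eta]$ and $D(\eta)\ge\frac12$. Choose an integer $N\ge2$ so large that, with $R:=N\eta$, the function
\[
q:=\frac4\eta D\1_{[R-\eta,\infty)}
\]
has integral less than $1$. For a small $\eps>0$ define, on all of $\R$,
\[
\varphi(s):=\frac1{\cosh(\eps s)},\qquad w:=\varphi+q*\varphi+q*q*\varphi+\cdots.
\]
Then $w$ is positive, integrable and $C^1$, and
\begin{equation}
\label{w}
|w'|\le\eps w,\qquad q*w\le w.
\end{equation}
Take $\eps<p$ with $e^{\eps R}\le2$; one more condition on $\eps$ appears below.

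Fix $\tau\ge0$ and let $\mu$ solve \eqref{mu} on $[\tau,\infty)$, with $D(t,s)=D(s-t)$. We claim that $\mu>0$. We have $\mu(\tau)\ge(p-\eps)w(\tau)>0$. Suppose that $\mu$ has a first zero $s>\tau$, and consider the nonnegative measure
\[
\nu(dt):=w(\tau)\delta_\tau(dt)+\mu(t)\1_{[\tau,s]}(t)dt.
\]
From \eqref{mixture} and \eqref{mu}, respectively, we get
\begin{align}
\nu([r-\eta,r])&\le2w(r)&&\mbox{for }r\le s,\label{upper}\\
p\,\nu([r-2\eta,r])&\le\mu(r)+\eps w(r)&&\mbox{for }\tau\le r\le s.\label{lower}
\end{align}
We estimate $w(s)=\int D(s-t)\nu(dt)$ by splitting the integral at $s-R$.

For $t\le s-R$, monotonicity gives $D(s-t)\le\frac1\eta\int_t^{t+\eta}D(s-r)dr$. Hence, by \eqref{upper} and \eqref{w},
\begin{equation}
\label{old}
\int_{(-\infty,s-R]}D(s-t)\nu(dt)\le\frac2\eta\int_{-\infty}^{s-R+\eta}D(s-r)w(r)dr=\frac12(q*w)(s)\le\frac12w(s).
\end{equation}

For the remaining part, let $I_j:=(s-(j+1)\eta,s-j\eta]$, $0\le j<N$. On these intervals $w\le2w(s)$. Since $\mu(s)=0$, \eqref{lower} gives $p\,\nu(I_0)\le\eps w(s)$. If $j\le N-2$ and $\nu(I_{j+1})>0$, then $I_j\subset(\tau,s]$. Moreover, $I_{j+1}\subset[r-2\eta,r]$ for every $r\in I_j$. Averaging \eqref{lower} over $I_j$ gives
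\[
p\,\nu(I_{j+1})\le\frac1\eta\nu(I_j)+2\eps w(s),
\]
and this is trivially true when $\nu(I_{j+1})=0$. By induction, $\nu((s-R,s])\le C\eps w(s)$, where $C$ depends only on $p,\eta,N$. Together with \eqref{old} and $D\le1$, this gives $w(s)\le(\frac12+C\eps)w(s)$. For $\eps<1/(2C)$ this is a contradiction. So $\mu>0$, for every $\tau$.

Integrating \eqref{mixture} over $s\ge\tau$ shows that $\mu$ is integrable. Since the costs are bounded, \eqref{decrease} holds with $T=\infty$, and we conclude as in part (i) of the proof of Theorem \ref{thm-stoch}.

(ii) Assume $D'(0)=0$. Then $D(2/N)^N\to1$ as $N\to\infty$. For $j\ge0$ choose an integer $N_j\ge1$ such that $d_j:=D(2/N_j)$ is positive and $d_j^{-N_j}\le\exp(2^{-j})$. Set $a_0:=e^{-2}/2$ and $a_{j+1}:=a_jd_j^{-N_j}$, so that $a_j\le\frac12$ for all $j$.

We construct a deterministic problem whose controls are reward streams, that is, $\ell^\al=-\al$. Start from $\al^0:=a_0\1_{[0,1)}$. In stage $j$, cut $a_j\1_{[j,j+1)}$ into $N_j$ pieces of length $\eta_j:=1/N_j$. Take the pieces one after another, and move each of them $N_j$ times to the right by $\eta_j$, dividing its height by $d_j$ at every move. The stage ends with the stream $a_{j+1}\1_{[j+1,j+2)}$. Let $\al^n$ be the sum of the pieces after $n$ moves in total. The pieces at rest have disjoint supports, so $0\le\al^n\le1$.

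Suppose that a move takes a piece of height $a$ from $[\tau,\tau+\eta_j)$ to $[\tau+\eta_j,\tau+2\eta_j)$. A self in the first interval loses at most $a\eta_j$ and gains at least $a\eta_jD(2\eta_j)/d_j=a\eta_j$. A self in the second interval gains strictly, and later selves are unaffected. Thus $\al^{n+1}$ improves $\al^n$ at some time, for every $n$.

Let $\cA:=\{\al^n:n\ge0\}\cup\{0\}$. During stage $j$ the streams are supported in $[j,j+2)$, so $J(t,\al^n)\to0=J(t,0)$ for each $t$, and the problem is compact. Since $\al^0$ improves $0$ at time $0$, there is no good control.
\end{proof}

\end{document}
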